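# Counterfactual Wages in Multidimensional Matching: a Minimax Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the two-skill matching model of Kim and Lee (2024) can predict wages under a different production technology. We assume that skills have a density on a square, bounded above and away from zero, that job requirements are bounded but otherwise arbitrary, and that measurement errors are sub-Gaussian. When both technologies are known, the current wage function and counterfactual total output can be estimated at rate $n^{-1/2}$, up to logarithms. In contrast, the minimax $L^2$ rate for counterfactual wages and their quantile curve is $n^{-1/4}$, up to logarithms, whenever the technologies are invertible and not proportional. The lower bound holds with quadratic wages and a single unknown scalar. It uses a known, finely oscillating skill density and nearly collinear job requirements. If, in addition, wages are strongly convex with Hölder smoothness $m>2$ and the technologies are positive diagonal, the minimax rate becomes $n^{-(m-1)/(2m)}$, up to logarithms, which is still slower than root-$n$.

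## 1. Introduction

Assignment models explain wages by the way workers sort into jobs. Their main use is counterfactual: they say who would hold which job, and at what wage, if technology changed. Lindenlaub (2017) uses such a model, with Gaussian cognitive and manual skills, to study the effect of technological change on U.S. wage inequality.

Kim and Lee (2024) remove the Gaussian restriction. Under smoothness and other regularity conditions, they obtain root-$n$ efficient estimators of the technology. They then decompose wage polarization into technological and distributional components. Such a decomposition calls for the wages that would prevail if one period's workers and jobs were matched under another period's complementarities. Their asymptotic theory does not cover these wages, and it is natural to ask whether it can be extended to them.

In this paper, we show that no uniform root-$n$ extension exists, and we find the best possible exponents. We consider two skills with a density bounded above and away from zero on a square, bounded job requirements, and sub-Gaussian errors. There are three main results.

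First, counterfactual wages cannot be estimated faster than $n^{-1/4}$, for any invertible new technology that is not proportional to the old one (Theorem 1). The same holds for the wage gap between any two interior percentiles. In our example the wage function is quadratic, the errors are normal, and everything is known except one scalar. Job requirements are nearly collinear, and the skill density is nearly uniform but oscillates on a scale that shrinks with $n$. Two such economies can be statistically indistinguishable while their counterfactual quantile curves differ at order $n^{-1/4}$, in approximately any prescribed shape. The U shape of wage polarization is one possibility.

Second, a plug-in estimator attains $n^{-1/4}$ up to logarithms, provided the technologies are known or estimated with mean error $O(n^{-1/2})$ (Theorem 2). It needs no smoothness, and the job distribution may be discrete or singular. Current wages and counterfactual total output are estimated at nearly the parametric rate. The total product of a new technology is thus much easier to learn than its division among workers.

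Third, excluding nearly collinear jobs does not restore the parametric rate. For strongly convex wage functions of smoothness $m>2$ and non-proportional positive diagonal technologies, the minimax rate is $n^{-(m-1)/(2m)}$ up to logarithms (Theorem 3).

After a review of related work, Section 2 studies the sensitivity of the counterfactual equilibrium. Section 3 gives the lower bound, Section 4 the estimator, and Section 5 the smooth case. Section 6 discusses limitations. All proofs are in the appendix.

### 1.1. Related literature

Boerma, Ottolini, and Tsyvinski (2025) characterize the response of sorting and earnings to technological change when the distributions are smooth and given. We study the sampling error that arises when the job distribution is latent and must be recovered from noisy matches. Hall and Yatchew (2007) show that data on derivatives accelerate nonparametric estimation. That effect explains our fast rate for current wages, and we show that it does not carry over to counterfactual wages.

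The closest mathematical results concern the stability of Brenier potentials. For source densities like ours, Delalande and Mérigot (2023) bound the change in the potential by the square root of the 1-Wasserstein distance between the targets. Combined with an $n^{-1/4}$ estimate of the assignment, their bound gives $n^{-1/8}$. We use their variance inequality, in the form given by Letrouit and Mérigot (2024), but control it by the error in the *level* of current wages instead of the error in their gradient. Ruan (2026) obtains sharp stability bounds for log-concave sources, which ours need not be. Letrouit and Manole (2026) perturb nearly flat quadratic potentials to show that some log-concave sources violate a stability inequality for potentials. Our example also uses nearly flat quadratics. It lies near the triangular limit of Carlier, Galichon, and Santambrogio (2010), studied for smooth densities by Bonnotte (2013).

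Hütter and Rigollet (2021) and Manole et al. (2024) give minimax theory for smooth transport maps when both marginals are sampled directly. Here one observes a noisy solution of one transport problem and must predict the prices in another. Our lower bound in Section 5 uses moment-matching priors in the tradition of Lepski, Nemirovski, and Spokoiny (1999).

## 2. Matching under a counterfactual technology

Workers have skills $x\in\mathcal X=[0,1]^2$ with law $P$, and jobs have requirements $y\in\mathbb R^2$ with law $Q$. A match produces $x\cdot Ay$. Kim and Lee also include a term $x\cdot b$, which passes directly into wages and leaves the assignment unchanged. Estimating it adds a multiple of $|\hat b-b|$ to our upper bounds, so we set $b=0$. Fix a constant $L\ge5$, and let $|\cdot|$ denote the Euclidean or operator norm.

**Assumption 1.** (i) $P$ has a density $p$ with $1/L\le p\le L$ on $\mathcal X$; (ii) $|Ay|\le L$ on the support of $Q$.

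**Assumption 2.** The current technology $A$ and the counterfactual technology $B$ satisfy $|A|,|A^{-1}|,|B|\le L$.

By Brenier (1991), the equilibrium wage $w$ is convex, $L$-Lipschitz, and unique up to a constant, and the assignment $T=A^{-1}\nabla w$ carries $P$ to $Q$. Every convex $L$-Lipschitz function arises in this way, so we may describe an economy by $(P,w,A,B)$.

The *counterfactual wage* $w^B$ is the equilibrium wage for the same $P$ and $Q$ under the surplus $x\cdot By$. It is the convex function whose gradient carries $P$ to the law of $BT(X)$, where $X\sim P$. Let $q^B$ be the quantile function of $w^B(X)$, and let $V^B$ be maximal total output under $B$.

Since wages are determined up to a constant, we measure errors by $\|f\|_\circ=\inf_a\|f-a\|_{L^2}$, with Lebesgue measure on $\mathcal X$ or $(0,1)$. For a given $P$, the distance between two quantile functions is at most $\sqrt L$ times the distance between the wage functions. We write $d_\infty(P_0,P_1)$ for the least $r$ such that some coupling of $P_0$ and $P_1$ moves no mass farther than $r$.

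**Proposition 1.** *For two economies $(P_j,w_j,A_j,B_j)$, $j=0,1$, satisfying Assumptions 1–2,*
$$\|w_0^{B_0}-w_1^{B_1}\|_\circ^2\le C\big\{\|w_0-w_1\|_\infty+d_\infty(P_0,P_1)+|A_0-A_1|+|B_0-B_1|\big\},$$
*where $C$ depends only on $L$.*

The next example shows that the square on the left cannot be improved. Let $J_0,J_1$ be invertible matrices whose first rows are not parallel, and let the first row of $J_1$ be nonnegative. Both workers $x$ and jobs $\tilde x$ have law $P$. With $(s_0,r_0)=J_0x$ and $(s_1,r_1)=J_1\tilde x$, the surplus is
$$s_0s_1+\epsilon\,r_0r_1.\tag{2.1}$$
Let $q_\epsilon$ be the equilibrium wage quantile function, normalized by $q_\epsilon(1/2)=0$.

**Proposition 2.** *Let $\gamma$ be continuous on $[0,1]$ with $\gamma(1/2)=0$, and let $0<\eta<1/2$. There is $c>0$ such that, for every small enough $\epsilon>0$, some smooth density with $|p-1|\le\eta$ gives*
$$\big|q_{\lambda\epsilon}(\tau)-q_0(\tau)-c\lambda\sqrt\epsilon\,\gamma(\tau)\big|\le\eta c\sqrt\epsilon\qquad\text{for all }\lambda\in(0,1],\ \tau\in[\eta,1-\eta].$$

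A term of size $\epsilon$ in the surplus can thus move the wage distribution by order $\sqrt\epsilon$. To see why, note that for small $\epsilon$ agents sort first on $s$, and then on $r$ within each level of $s$. We let the two conditional distributions of $r$ oscillate with period of order $\delta$ as $s$ rises, a quarter of a cycle apart. Each cycle leaves a wage increment of order $\epsilon$, and the increments accumulate over about $1/\delta$ cycles. This sorting pattern survives until $\delta$ is of order $\sqrt\epsilon$, at which point the total effect $\epsilon/\delta$ is of order $\sqrt\epsilon$.

## 3. Econometric model and lower bound

We observe $n$ i.i.d. draws from Kim and Lee's regression system,
$$W_i=w(X_i)+\varepsilon_{wi},\qquad Y_i=T(X_i)+\varepsilon_{yi},\qquad X_i\sim P.\tag{3.1}$$

**Assumption 3.** The error $\varepsilon_i=(\varepsilon_{wi},\varepsilon_{yi})$ satisfies $\mathbb E[e^{a\cdot\varepsilon_i}\mid X_i]\le e^{L|a|^2/2}$ for all $a\in\mathbb R^3$.

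This implies a conditional mean of zero and allows correlation and heteroskedasticity.

**Theorem 1.** *Let the errors be standard normal and independent of skills. Consider either of the following models, in which only $\epsilon\in(0,1]$ is unknown.*

*(a) $A$ and $B$ are any invertible, non-proportional matrices, and*
$$w(x)=\tfrac12(e\cdot x)^2+\tfrac\epsilon2(e^\perp\cdot x)^2,$$
*where $e$ is a nonnegative unit vector that is not an eigenvector of $BA^{-1}$.*

*(b) The current market has $A=I$ and $w(x)=x_1^2+x_1x_2+x_2^2$, and $B=\operatorname{diag}(1,\epsilon)$. The sample comes from a second market that uses $B$ and has uniform workers and jobs on $\mathcal X$.*

*Fix $0<\tau_1<\tau_2<1$ and $0<\eta<1/2$. There are $c>0$ and smooth densities $p_n$ with $|p_n-1|\le\eta$ such that the following holds for large $n$, when $P$ has the known density $p_n$. Every estimator of $w^B$, of $q^B$, or of $q^B(\tau_2)-q^B(\tau_1)$ has error at least $cn^{-1/4}$ with probability at least $1/4$, for some $\epsilon$.*

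In both models $\epsilon$ is a linear regression coefficient, estimable at rate $n^{-1/2}$. By Proposition 1, the rate $n^{-1/4}$ for $w^B$ and $q^B$ is therefore exact in these models.

**Remark 1.** In part (b), the job distribution is nondegenerate and the current market is completely known. What is small is one complementarity in the imported technology. This case is empirically relevant. On the untransformed data, Kim and Lee's sieve GLS estimate of the cognitive complementarity is 0.000 for 1990/91, and that of the manual complementarity is 0.003 for 2009/10.

## 4. Plug-in estimation

Split the sample in half. Let $\hat A,\hat B$ satisfy Assumption 2 and be computed from the first half or from independent data. Put $\Delta_n=\mathbb E[|\hat A-A|+|\hat B-B|]$, which is zero if the true technologies are used. Normalize $\int_{\mathcal X}w=0$. Integrating $\nabla w$ along the segments that end at $x$ gives
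$$w(x)=\int_{\mathcal X}k(x,z)\cdot\nabla w(z)\,dz,\qquad k(x,z)=(x-z)\int_0^1\mathbf 1\Big\{x+\frac{z-x}{\lambda}\in\mathcal X\Big\}\frac{d\lambda}{\lambda^3}.\tag{4.1}$$
The indicator requires $\lambda\ge|x-z|/\sqrt2$, so $|k(x,z)|\le1/|x-z|$.

Divide $\mathcal X$ into square cells of side $h\sim C_0\sqrt{\log n/n}$, with $C_0$ large. The estimator has three steps.

1. From the first half, form the histogram $\hat P$ and the step function $\bar Y$ of cell means of $Y_i$.
2. Evaluate $\tilde w(x)=\int k(x,z)\cdot\hat A\bar Y(z)\,dz$ at the grid nodes. Find a convex $L$-Lipschitz function that minimizes the maximum distance to $\tilde w$ over the nodes. Add $|x|^2/n$ to obtain $\hat w$.
3. Solve the economy $(\hat P,\hat w,\hat A,\hat B)$ for its counterfactual wage $\hat w^B$ and quantile function $\hat q^B$.

To estimate output, let $a(x)$ be the mean skill vector of the workers who take over the job of type $x$ in step 3. With $\bar Y^{(2)}$ the cell means from the second half, set $\hat V^B=\int a\cdot\hat B\bar Y^{(2)}\,d\hat P$. If some cell's share of either half lies outside $[h^2/(2L),2Lh^2]$, set all estimates to zero.

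**Theorem 2.** *Let Assumptions 1–3 hold, and put $\nu_n=n^{-1/2}(\log n)^{3/2}$. For large $n$, with $C$ depending only on $L$,*
$$\mathbb E\|\hat w-w\|_\infty+\mathbb E|\hat V^B-V^B|\le C(\nu_n+\Delta_n),$$
$$\mathbb E\|\hat w^B-w^B\|_\circ+\mathbb E\|\hat q^B-q^B\|_\circ\le C(\nu_n+\Delta_n)^{1/2}.$$

For known, invertible, non-proportional technologies, the minimax risks for $w^B$ and $q^B$ therefore lie between $cn^{-1/4}$ and $Cn^{-1/4}(\log n)^{3/4}$. The exponent is the same whether $w$ is an arbitrary convex Lipschitz function or a quadratic.

## 5. Rates under smoothness and strong convexity

The examples in Theorem 1 make either the job distribution or $B$ nearly degenerate. We now exclude both, and impose the order of smoothness that Kim and Lee assume.

**Assumption 4.** (i) The Hölder norm of $w$ of order $m>2$ is at most $L$; (ii) $D^2w\ge I/L$ and $|B^{-1}|\le L$.

**Theorem 3.** *Put $\rho_n=(\log n/n)^{(m-1)/(2m)}$, and consider the economies satisfying Assumptions 1–4.*

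*(a) There are estimators of $w^B$ and $q^B$ with expected error at most $C(\rho_n+\Delta_n)$, where $C$ depends only on $L$ and $m$.*

*(b) Let $A$ and $B$ be known, positive diagonal, and non-proportional, and let $L$ be large enough given $A$, $B$, and $m$. For large $n$, every estimator of $w^B$, of $q^B$, or of $\operatorname{Var}_P(w^B)$ has worst-case expected error at least $c\rho_n/\log n$. This holds with standard normal errors and a known skill density that depends on $n$.*

The sequence $\rho_n$ is the usual uniform rate for estimating the assignment $T$, that is, the gradient of current wages. Even a single summary of counterfactual inequality is thus as hard to estimate, up to a logarithm, as this whole gradient.

## 6. Conclusion

When the skill density is restricted only by upper and lower bounds, precise estimates of the technology and of current wages do not yield equally precise counterfactual wages. With two skills, the attainable exponent is $1/4$. In the smooth, strongly convex, diagonal case it rises to $(m-1)/(2m)$.

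These are minimax statements. They do not contradict Kim and Lee's limit theory for a fixed economy, nor do they show that their empirical decomposition is wrong. Our least favorable densities oscillate faster as $n$ grows, so a uniform smoothness bound on the skill density may permit better rates. That case, the exact logarithmic factors, and models with more than two skills remain open.

## Appendix A. Technical proofs

Convex Lipschitz functions on $\mathcal X$ are extended to $\mathbb R^2$, keeping convexity and the Lipschitz constant. For such a function $\phi_j$, define
$$\psi_j(z)=\max_{x\in\mathcal X}\{x\cdot z-\phi_j(x)\},\qquad\Gamma_j(x,z)=\phi_j(x)+\psi_j(z)-x\cdot z.$$
The function $\psi_j$ is convex and $\sqrt2$-Lipschitz. For $x\in\mathcal X$, the gap $\Gamma_j$ is nonnegative, is Lipschitz for bounded $z$, and vanishes at $z=\nabla\phi_j(x)$.

Theorem 2.1 of Letrouit and Mérigot (2024), applied to Lebesgue measure on $\mathcal X$, states that for convex $\ell$-Lipschitz $\phi_0,\phi_1$,
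$$\|\phi_0-\phi_1\|_\circ^2\le4\ell\int_{\mathcal X}\big\{(\psi_1-\psi_0)(\nabla\phi_0)-(\psi_1-\psi_0)(\nabla\phi_1)\big\}\,dx.$$
The integrand equals $\Gamma_0(x,\nabla\phi_1)+\Gamma_1(x,\nabla\phi_0)$, a sum of nonnegative terms. Hence, if $\nabla\phi_k$ carries $P_k$ to $\mu_k$ and both $P_k$ have densities bounded below,
$$\|\phi_0-\phi_1\|_\circ^2\le C(G_{01}+G_{10}),\qquad G_{jk}=\int\Gamma_j(x,\nabla\phi_k(x))\,dP_k.\tag{A.1}$$
Since the equilibrium maximizes $\mathbb E[X\cdot Z]$, we have $G_{jk}\le\mathbb E\Gamma_j(X,Z)$ for *every* coupling $(X,Z)$ of $P_k$ and $\mu_k$.

We need two lemmas. The first is a standard type of estimate; compare Carlier, Delalande, and Mérigot (2025). The quadratic case of the second is the familiar gradient bound for convex functions, as in Chazal, Cohen-Steiner, and Mérigot (2010).

**Lemma 1.** *Let $f$ be convex and $\ell$-Lipschitz on $\mathbb R^2$. At points of differentiability, let $\omega_f(x,r)=\sup\{|z-\nabla f(x)|:z\in\partial f(x'),\ |x'-x|\le r\}$. The integral of $\omega_f(\cdot,r)$ over an axis-parallel square of side $\rho$ is at most $36\ell\rho r$.*

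*Proof.* Subtract from $f$ its tangent plane at $x$ to obtain $\tilde f\ge0$. The subgradient inequality bounds $r\omega_f(x,r)$ by the maximum of $\tilde f$ on the disk of radius $2r$ about $x$. This disk lies in the convex hull of the points $x\pm3re_k$, where $e_1,e_2$ are the coordinate vectors. Hence
$$r\,\omega_f(x,r)\le\sum_{k=1}^2\{f(x+3re_k)+f(x-3re_k)-2f(x)\}.$$
The $k$th term integrates to at most $18\ell r^2$ along any line parallel to $e_k$. ∎

**Lemma 2.** *Let $u,v,g$ be convex and Lipschitz, with $v$ strongly convex on $\mathcal X$. Then*
$$\int_{\mathcal X}\big\{g(\nabla u)-g(\nabla v)-\nabla g(\nabla v)\cdot\nabla(u-v)\big\}\,dx\le16\operatorname{Lip}(g)\sup_{\mathcal X}|u-v|.$$

*Proof.* Suppose first that all three functions are smooth, and put $a_u=\nabla g(\nabla u)$ and $a_v=\nabla g(\nabla v)$. The integrand is at most $(a_u-a_v)\cdot\nabla(u-v)$. Now $\operatorname{div}a_u=\operatorname{tr}(D^2g\,D^2u)\ge0$, and its integral is at most $4\operatorname{Lip}(g)$ by the divergence theorem. Integration by parts gives $|\int a_u\cdot\nabla(u-v)|\le8\operatorname{Lip}(g)\sup|u-v|$. The same holds for $a_v$.

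In general, mollify and pass to the limit, first in $u,v$ and then in $g$. The last limit is valid because strong convexity makes the image of Lebesgue measure under $\nabla v$ absolutely continuous. ∎

### Proof of Proposition 1

Write $M_j=B_jA_j^{-1}$, $\phi_j=w_j^{B_j}$, and $r=d_\infty(P_0,P_1)$. Suppose first that both $w_j$ are strongly convex. Choose $X,\tilde X\sim P_0$ with $\nabla\phi_0(X)=M_0\nabla w_0(\tilde X)$, so that worker $X$ takes over the job of worker $\tilde X$. Choose $X^*,\tilde X^*\sim P_1$ within distance $r$ of $X,\tilde X$. Lemma 1 gives
$$\mathbb E|M_1\nabla w_1(\tilde X^*)-M_0\nabla w_1(\tilde X)|\le C(r+|M_0-M_1|).\tag{A.2}$$
Therefore
$$G_{01}\le\mathbb E\Gamma_0(X^*,M_1\nabla w_1(\tilde X^*))\le\mathbb E\Gamma_0(X,M_0\nabla w_1(\tilde X))+C(r+|M_0-M_1|).$$

Put $g(z)=\psi_0(M_0z)$. The vector $M_0^\top X$ is a subgradient of $g$ at $\nabla w_0(\tilde X)$, and almost surely it is the gradient. So $\Gamma_0(X,M_0\nabla w_1(\tilde X))$ equals the integrand of Lemma 2 at $\tilde X$, with $u=w_1$ and $v=w_0$. This integrand is nonnegative, so the density of $\tilde X$ can be bounded by $L$:
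$$\mathbb E\Gamma_0(X,M_0\nabla w_1(\tilde X))\le C\|w_0-w_1\|_\infty.\tag{A.3}$$
The bound for $G_{10}$ is symmetric, and (A.1) gives the result.

In general, replace $w_j$ by $w_j+\tau|x|^2$. This moves each job by $O(\tau)$, so both gaps between a market and its modification are $O(\tau)$. By (A.1), we may let $\tau\to0$. ∎

### Proof of Proposition 2

*Step 1: coordinates.* For $j=0,1$, regard $(s_j,r_j)=J_jx$ as coordinates on $\mathcal X$. Under the uniform law, let $f_j$ be the density of $s_j$, let $S_j$ be its quantile function, and let $t_j(x)$ be the rank of $s_j(x)$. On the segment $\{t_j=t\}$, write $r_j=\underline r_j(t)+\ell_j(t)u_j$ with $u_j\in[0,1]$. The map $x\mapsto(t_j,u_j)$ preserves Lebesgue measure.

The density $f_j$ is a trapezoid, possibly a triangle or a rectangle, and $\underline r_j,\ell_j$ are piecewise affine in $s_j$. Thus $S_j'$ is bounded away from zero. The functions $S_j,\underline r_j,\ell_j$ are $\frac12$-Hölder on $[0,1]$, locally Lipschitz on $(0,1)$, and smooth off the finite set $N$ of ranks of corners.

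By uniform approximation, we may assume that $\gamma$ is smooth and constant near each point of $N$. Choose $a_0,a_1\in C_c^\infty((0,1)\setminus N)$ and $\beta\in C_c^\infty(0,1)$ with
$$\ell_0\ell_1a_0a_1=-2\gamma',\qquad\int\beta^2=1.$$
Let $\kappa>0$ be small, set $\delta=\sqrt\epsilon/\kappa^2$, and take $\epsilon$ so small that $\delta\le\kappa^4$. Constants below do not depend on $\kappa$, $\epsilon$, or $\lambda$.

*Step 2: the density.* Let $D_j$ be the derivative in $r_j$ at fixed $s_j$. The operators $D_0,D_1$ commute, and $D_jt_j=0$. Because the first rows are not parallel, $D_{1-j}t_j\ne0$ in the interior of $\mathcal X$. Define
$$c_j=\frac{\ell_j(t_j)a_j(t_j)\beta(u_j)}{D_{1-j}t_j},\qquad H=-\kappa\delta\Big(c_0\cos\frac{t_0}\delta+c_1\sin\frac{t_1}\delta\Big),\qquad p=1+D_0D_1H.$$
The function $H$ is smooth and supported in a fixed compact subset of the interior. Differentiation gives
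$$D_1H=\kappa(\ell_0a_0)(t_0)\beta(u_0)\sin\frac{t_0}\delta+E_0,\qquad D_0H=-\kappa(\ell_1a_1)(t_1)\beta(u_1)\cos\frac{t_1}\delta+E_1,\tag{A.4}$$
where $|E_j|\le C\kappa\delta$ and $|\nabla E_j|\le C\kappa$. Hence $|p-1|\le C\kappa\le\eta$.

The function $p-1$ integrates to zero on every segment $\{t_j=t\}$. So $p$ is a density, under which both $t_j$ remain uniform. The conditional rank of $r_j$ given $t_j$ is
$$v_j=u_j+D_{1-j}H/\ell_j.\tag{A.5}$$
Let $R_j(t,v)$ be the conditional quantile function of $r_j$, so that $\partial_vR_j=\ell_j/p$. The last term of (A.5) is $C/\delta$-Lipschitz in $t_j$ at fixed $u_j$, and $\partial v_j/\partial u_j=p\ge1/2$. Using $\sqrt z\le\delta+z/\delta$, we obtain
$$\sup_v|R_j(t,v)-R_j(t',v)|\le C(\delta+|t-t'|/\delta).\tag{A.6}$$

*Step 3: matched agents have nearly equal ranks.* Consider the equilibrium for (2.1) with coefficient $\lambda\epsilon$. Let $(t,v)$ be the ranks $(t_0,v_0)$ of a worker, and let $(t',v')$ be the ranks $(t_1,v_1)$ of her job. Each pair is uniform on the unit square.

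Put $\Psi_t(v)=\int_0^vR_0(t,z)\,R_1(t,dz)$. Each $R_j$ is bounded and monotone in $v$, so Stieltjes integration by parts shows that $\Psi_t$ also satisfies (A.6). The lower bounds on $\partial_vR_j$ give
$$R_0(t,v)\{R_1(t,v')-R_1(t,v)\}\le\Psi_t(v')-\Psi_t(v)-c\,\ell_0(t)\ell_1(t)(v-v')^2.$$
The same argument for $S_0,S_1$ gives $\mathbb E[S_0(t)\{S_1(t')-S_1(t)\}]\le-c\,\mathbb E(t-t')^2$.

Equilibrium output is at least that of the feasible assignment $(t',v')=(t,v)$. Also $\mathbb E\Psi_{t'}(v')=\mathbb E\Psi_t(v)$. Using (A.6) to exchange $t'$ and $t$ in $R_1$ and $\Psi$, we find
$$\mathbb E(t-t')^2+\lambda\epsilon\,\mathbb E[\ell_0(t)\ell_1(t)(v-v')^2]\le C\lambda\epsilon\,(\delta+\mathbb E|t-t'|/\delta).$$
By Young's inequality and $\epsilon=\kappa^4\delta^2$, the left side is at most $C\lambda\epsilon\kappa^4$. Thus
$$\mathbb E(t-t')^2\le C\kappa^8\delta^2,\qquad\mathbb E[\ell_0(t)\ell_1(t)(v-v')^2]\le C\kappa^4.\tag{A.7}$$

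Let $\tilde r=R_1(t',v')$ be the job's second coordinate. By (A.6) and (A.7), $\tilde r=R_1(t,v)+O(\kappa^2)$ in $L^1$ on $\{t\in\operatorname{supp}a_0\}$. Write $u=u_0$, and solve $v_1=v_0$ for $u_1$ using (A.4) and (A.5). In the same $L^1$ sense,
$$\tilde r=\underline r_1(t)+\ell_1(t)\Big[u+\kappa\beta(u)\Big(a_0(t)\sin\frac t\delta+a_1(t)\cos\frac t\delta\Big)\Big]+O(\kappa^2).\tag{A.8}$$

*Step 4: market clearing.* Let $\phi$ and $\phi_0$ be the wage functions for the coefficients $\lambda\epsilon$ and $0$, and put $\xi=\phi-\phi_0$. Let $\partial_s$ be the derivative in $s_0$ at fixed $r_0$. Almost everywhere,
$$\partial_s\xi=S_1(t')-S_1(t),\qquad D_0\xi=\lambda\epsilon\,\tilde r.$$

Let $g$ be a smooth function of $s_0$, also written as a function of $t$. Suppose that it is supported in $\{\eta/2\le t\le1-\eta/2\}$ and has total variation at most a fixed constant. Since $t$ and $t'$ have the same law, $\mathbb E\int_t^{t'}g\,dS_1=0$. Moreover,
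$$\Big|\int_t^{t'}g\,dS_1-g(t)\partial_s\xi\Big|=\Big|\int_t^{t'}\{S_1(t')-S_1(\tau)\}\,dg(\tau)\Big|\le C|t-t'|\int\mathbf 1\{|t-\tau|\le|t-t'|\}\,|dg|(\tau).$$
For any $z>0$, splitting on $|t-t'|\le z$ gives
$$\mathbb E\big[|t-t'|\,\mathbf 1\{|t-\tau|\le|t-t'|\}\big]\le2z^2+\mathbb E(t-t')^2/z.$$
Taking $z=\delta^{2/3}$ yields $\int g\,\partial_s\xi\,p\,dx=O(\delta^{4/3})$.

Since $D_0g=0$, two integrations by parts give
$$\int g\,\partial_s\xi\,(p-1)\,dx=\int\partial_s\xi\,D_0(gD_1H)\,dx=\int D_0\xi\,\partial_s(gD_1H)\,dx.$$
Subtracting, and using (A.4), $\partial_st_0=f_0$, and $\epsilon\le\delta^2$, we get
$$\int g\,\partial_s\xi\,dx=-\frac{\lambda\epsilon\kappa}\delta\iint g f_0\,\ell_0a_0\,\beta(u)\cos\frac t\delta\;\tilde r\,dt\,du+O(\delta^{4/3}).\tag{A.9}$$

*Step 5: the wage curve.* By approximation, (A.9) holds for $g=\mathbf 1\{\tau_1\le t\le\tau_2\}/f_0$, uniformly over $\eta\le\tau_1<\tau_2\le1-\eta$. Let a bar denote the average over $u$ at fixed $t$. Since $D_0\xi=O(\epsilon)$, the left side of (A.9) is $\bar\xi(\tau_2)-\bar\xi(\tau_1)+O(\epsilon)$.

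Insert (A.8) on the right. The factor $\cos^2(t/\delta)$ has mean $1/2$, and all the oscillating terms integrate to $O(\delta)$. By the choice of $a_0$, $a_1$, $\beta$, and $\delta$,
$$\bar\xi(\tau_2)-\bar\xi(\tau_1)=\lambda\kappa^4\sqrt\epsilon\,\{\gamma(\tau_2)-\gamma(\tau_1)+O(\kappa)\}+O(\delta^{4/3}).$$

Finally, $\partial_s\phi=S_1(t')\ge0$ and $D_0\phi=O(\epsilon)$. So $\phi$ and $\bar\phi$ are uniformly within $O(\epsilon)$ of a nondecreasing function of the uniform variable $t$. Up to normalization, it follows that $q_{\lambda\epsilon}=\bar\phi+O(\epsilon)$ and $q_0=\bar\phi_0$. Fix $\kappa$ small and put $c=\kappa^4$. Since $\delta^{4/3}=o(\sqrt\epsilon)$, the result follows. ∎

### Proof of Theorem 1

In (a), let $J_1$ have rows $e$ and $e^\perp$, and let $J_0=J_1(BA^{-1})^\top$. In (b), let $J_0=I$, and let $J_1$ have rows $(2,1)$ and $(1,2)$. In both cases the counterfactual surplus $x\cdot BT(\tilde x)$ equals (2.1), and the conditions on $J_0,J_1$ hold.

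Apply Proposition 2 with $\gamma(\tau)=\tau-1/2$, a sufficiently small tolerance, and $\epsilon_n=c_0n^{-1/2}$. At the parameter values $\epsilon_n$ and $\epsilon_n/2$, both the quantile curves and the percentile gaps differ by at least $c\sqrt{\epsilon_n}$. Hence so do the counterfactual wage functions, with a smaller $c$.

The regression functions of the data differ by $O(\epsilon_n)$ uniformly. In (b), this is because the sampled market has assignment $x\mapsto x$ and wage $(x_1^2+\epsilon x_2^2)/2$. The Kullback–Leibler divergence between the samples is thus at most $Cn\epsilon_n^2$, which is below $1/2$ for small $c_0$. Their total variation distance is then at most $1/2$, and Le Cam's two-point bound applies. ∎

### Proof of Theorem 2

By Chernoff's bound, all cell shares are admissible with probability $1-O(1/n)$. The other samples contribute $O(1/n)$ to the risks.

Theorem 1.1 of García Trillos and Slepčev (2015) states that, for a density bounded above and below on the square, the empirical measure is within $d_\infty$-distance $C(\log n)^{3/4}n^{-1/2}$ of $P$ with probability $1-O(n^{-2})$. Hence
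$$\mathbb E\,d_\infty(\hat P,P)\le C(\log n)^{3/4}n^{-1/2}.\tag{A.10}$$

*Current wages.* Let bars denote cell means. By (4.1), at each node $x$,
$$\tilde w(x)-w(x)=\int k\cdot(\hat A-A)\bar T+\int k\cdot(\overline{\nabla w}-\nabla w)+\int k\cdot\hat A\bar\varepsilon_y.$$
The first term is $O(|\hat A-A|)$.

In the second term, $|\overline{\nabla w}-\nabla w|\le\omega_w(\cdot,\sqrt2h)\le2L$. The disk of radius $h$ about $x$ contributes $O(h)$. By Lemma 1, so does each of the $O(\log n)$ dyadic annuli around it. The total is $O(\nu_n)$.

The third term is at most $C\max_{j,l}|\int k_j\bar\varepsilon_{y,l}|$. Given the skills, each of these integrals is sub-Gaussian with variance parameter at most
$$\frac C{nh^2}\sum_{\text{cells}}\Big(\int_{\text{cell}}|k|\Big)^2\le\frac{C\log n}n.$$
Their expected maximum over the nodes is $O(n^{-1/2}\log n)$.

The convex fit at most doubles the maximum error at the nodes, and Lipschitz continuity adds $O(h)$ between them. This proves the bound for $\hat w$.

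*Counterfactual wages.* Proposition 1, applied with $2L$ in place of $L$, together with (A.10) and Jensen's inequality, gives the bound for $\hat w^B$. Replacing $\hat P$ by $P$ changes the quantiles of $\hat w^B$ by at most $Cd_\infty(\hat P,P)$. This gives the bound for $\hat q^B$.

*Output.* Condition on the fitted economy. Let $(X,\tilde X)$ be its coupling from the proof of Proposition 1, so that $a(x)=\mathbb E[X\mid\tilde X=x]$. Put $V_*=\mathbb E[X\cdot\hat B\hat A^{-1}\nabla w(\tilde X)]$.

By Lemma 1, $\hat V^B-V_*$ is $O(h+|\hat A-A|)$ plus a centered term of variance $O(1/n)$. Next, $V_*$ is the output of a feasible assignment in the economy $(\hat P,w,\hat A,\hat B)$. By weak duality and (A.3), it is within $C\|\hat w-w\|_\infty$ of that economy's maximal output. By (A.2), this maximum differs from $V^B$ by at most $C\{d_\infty(\hat P,P)+|\hat A-A|+|\hat B-B|\}$. Taking expectations completes the proof. ∎

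### Proof of Theorem 3(a)

Regress $Y_i$ on polynomials of degree $\lceil m\rceil-1$ within cells of side $h_*\asymp(\log n/n)^{1/(2m)}$. Project the fitted values onto the ball of radius $L^2$ to obtain $\hat T$. With probability $1-O(1/n)$, every cell has of order $nh_*^2$ points and the rescaled Gram matrices are uniformly nonsingular. The bias is then $O(h_*^{m-1})$, and the expected maximal noise is $O(\sqrt{\log n/(nh_*^2)})$. This gives the usual bound $\mathbb E\|\hat T-T\|_\infty\le C\rho_n$.

Let $\phi_0=w^B$. Our estimator $\phi_1$ is the convex function whose gradient carries $\hat P$ to the image of $\hat P$ under $\hat B\hat T$. Because $T$ is Lipschitz, each marginal of this market is within $d_\infty$-distance
$$r=C\{\|\hat T-T\|_\infty+d_\infty(\hat P,P)+|\hat B-B|\}$$
of its true counterpart. By Assumptions 1, 2, and 4(ii), both true marginals have bounded densities.

Let $(X,Z)$ be an equilibrium pair in market $j$. Let $(X^*,Z^*)$ have the marginals of the other market, with each component within $r$ of the corresponding component of $(X,Z)$. Then
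$$\begin{aligned}\Gamma_j(X^*,Z^*)={}&\{\phi_j(X^*)-\phi_j(X)-Z\cdot(X^*-X)\}\\&+\{\psi_j(Z^*)-\psi_j(Z)-X\cdot(Z^*-Z)\}-(X^*-X)\cdot(Z^*-Z).\end{aligned}$$
The two braces are at most $2r\,\omega_{\phi_j}(\cdot,r)$ and $2r\,\omega_{\psi_j}(\cdot,r)$, each evaluated at whichever of the two points belongs to the true market. Lemma 1 gives $G_{01}+G_{10}\le Cr^2$. Now apply (A.1) and (A.10), and treat the quantiles as in Theorem 2. ∎

### Proof of Theorem 3(b)

Write $A=\operatorname{diag}(A_1,A_2)$ and $B=\operatorname{diag}(B_1,B_2)$.

*Step 1: the economies.* Let $\chi$ be a constant multiple of $x_1x_2^2$ times a smooth radial cutoff. The cutoff equals 1 for $|x|\le1/4$, equals 0 for $|x|\ge1/3$, and is real analytic in between. Put
$$\zeta^0=\operatorname{div}(B^{-1}\nabla\chi),\qquad\xi^0=\operatorname{div}(A^{-1}\nabla\chi),\qquad u^0=B^{-1}\nabla\xi^0-A^{-1}\nabla\zeta^0.$$
Then $\operatorname{div}u^0=0$ and $u^0_1=\{(B_1A_2)^{-1}-(A_1B_2)^{-1}\}\partial_1\partial_2^2\chi$. Since $A$ and $B$ are not proportional, we can scale $\chi$ so that $u_1^0=1$ on the inner disk. On the open annulus, $u_1^0$ is analytic and nonconstant, so its level sets there are null.

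Choose an integer $K\equiv1\pmod4$ with $\log_2n\le K\le\log_2n+4$. For a small constant $c_1$, take
$$h\sim(\log n/n)^{1/(2m)},\qquad\delta\sim c_1h^{m-1}/K,$$
with $1/h$ and $1/(2\pi\delta)$ integers. Then $\delta\asymp\rho_n/\log n$. Since $m>2$, also $K^2\delta/h\to0$.

Let $z_j$ be the centers of the cells of side $h$. Given signs $\sigma_{jl}=\pm1$, set
$$\alpha_j=\frac\pi2\sum_{l=1}^K\sigma_{jl},\qquad\zeta(x)=\delta h\sum_j\alpha_j\zeta^0\Big(\frac{x-z_j}h\Big),$$
and define $\xi$ from $\xi^0$ in the same way. For a small fixed $\kappa>0$, take
$$w(x)=\tfrac12x\cdot Ax+\zeta(x),\qquad p(x)=1+\kappa\cos(x_1/\delta).$$
The Hölder norm of $\zeta$ is $O(c_1)$, and $D^2\zeta\to0$ uniformly, so Assumptions 1 and 4 hold. Put $u=B^{-1}\nabla\xi-A^{-1}\nabla\zeta$ and $\vartheta=u_1/\delta$. Then $|u|=O(K\delta)$ and $|\nabla u|=O(K\delta/h)$. All estimates below are uniform in the signs.

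*Step 2: the counterfactual assignment.* The map $F(x)=(x_1+\kappa\delta\sin(x_1/\delta),x_2)$ carries $P$ to the uniform law. The time-one flow $\mathcal R$ of the divergence-free field $u$ preserves the uniform law, and $\mathcal R(x)=x+u(x)+o(\delta)$. So $S=F^{-1}\circ\mathcal R\circ F$ preserves $P$. Expanding gives
$$S(x)=x+u+\kappa\delta\{\sin(x_1/\delta)-\sin(x_1/\delta+\vartheta)\}e_1+O(\kappa^2\delta)+o(\delta).$$

Define, on $\mathbb R^2$,
$$\tilde\phi(x)=\tfrac12x\cdot Bx+\xi+B_1\kappa\delta^2\{\cos(x_1/\delta+\vartheta)-\cos(x_1/\delta)\}.$$
Since $T(S(x))=S(x)+A^{-1}\nabla\zeta(x)+o(\delta)$, we have
$$\nabla\tilde\phi=BT\circ S+O(\kappa^2\delta)+o(\delta),\qquad D^2\tilde\phi=B+O(\kappa)+o(1).$$

We now use the stability argument for strongly convex potentials (see Manole et al., 2024). With $\tilde\phi^*$ the conjugate on $\mathbb R^2$, the gap $\tilde\phi(x)+\tilde\phi^*(z)-x\cdot z$ is comparable to $|z-\nabla\tilde\phi(x)|^2$. Its mean under the optimal coupling $z=\nabla w^B(x)$ is at most its mean under the feasible coupling $z=BT(S(x))$. Hence $T^B=B^{-1}\nabla w^B$ satisfies, in $L^2$,
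$$T^B-T=u+\kappa\delta\{\sin(x_1/\delta)-\sin(x_1/\delta+\vartheta)\}e_1+O(\kappa^2\delta)+o(\delta).\tag{A.11}$$

*Step 3: the wage variance.* Let $\phi_*(x)=x\cdot Bx/2$, and normalize $\int(w^B-\phi_*)=0$. By (A.11) and Poincaré's inequality, $\|w^B-\phi_*\|_{H^1}=O(K\delta)$.

Let $G$ be a polynomial whose gradient $g$ has components $g_k(x)=B_k^2(x_k-x_k^3)/6$. Since $T^B(X)$ and $T(X)$ have the same law, expanding $G$ about $x$ gives
$$\int g\cdot(T^B-T)\,p\,dx=O(K^2\delta^2)=o(\delta).$$
We split this integral into three parts. The field $g$ has zero normal component on $\partial\mathcal X$, and $-\operatorname{div}(B^{-1}g)=\phi_*-\int\phi_*$. Integration by parts gives
$$\int g\cdot(T^B-x)\,dx=\int\phi_*(w^B-\phi_*)\,dx,\qquad\int g\cdot(T-x)\,dx=O(K\delta h)=o(\delta).$$
For the third part, use (A.11) and the identity $2\cos z\sin(z+\vartheta)=\sin(2z+\vartheta)+\sin\vartheta$. The oscillating terms contribute $o(\delta)$ after one integration by parts in $x_1$. Thus
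$$\int g\cdot(T^B-T)(p-1)\,dx=-\tfrac12\kappa^2\delta\,\Xi+O(\kappa^3\delta)+o(\delta),\qquad\Xi=\int g_1\sin\vartheta\,dx.$$

One more integration by parts in $x_1$ shows that $\operatorname{Cov}_P(\phi_*,w^B-\phi_*)$ differs from $\int\phi_*(w^B-\phi_*)\,dx$ by $O(K\delta^2)$. Also $\operatorname{Var}_P(w^B-\phi_*)=O(K^2\delta^2)$. Combining these estimates,
$$\operatorname{Var}_P(w^B)=\operatorname{Var}_P(\phi_*)+\kappa^2\delta\{\Xi+O(\kappa)+o(1)\}.\tag{A.12}$$

*Step 4: two priors.* Under $\Pi_\pm$, let the cells be independent, with $(\sigma_{jl})_l$ uniform subject to $\prod_l\sigma_{jl}=\pm1$. This law has density $1\pm\prod_l\sigma_{jl}$ relative to independent signs. Since $K\equiv1\pmod4$,
$$\mathbb E_\pm\sin(\alpha_jz)=\pm\sin^K(\pi z/2).$$
As $K\to\infty$, the function $\sin^K(\pi u_1^0/2)$ converges almost everywhere to the indicator of the inner disk. Therefore $\mathbb E_\pm\Xi\to\pm\frac\pi{16}\int g_1$, where $\int g_1>0$. The variance of $\Xi$ is $O(h^2)$. For small fixed $\kappa$, (A.12) shows that the values of $\operatorname{Var}_P(w^B)$ under the two priors are separated by $c\delta$, with probability tending to one.

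*Step 5: indistinguishability.* Condition on the skills, whose law is the same under both priors. With probability tending to one, every cell has at most $3nh^2$ observations. After a known shift, the data in cell $j$ are $N(\alpha_j\mathbf v_j,I)$, where $|\mathbf v_j|^2\le Cnh^2\delta^2\le Cc_1^2/K$.

Given the signs, these data are distributed as a sum of $K$ independent vectors with laws $N_{\sigma_{jl}}$, where $N_\pm=N(\pm\frac\pi2\mathbf v_j,I/K)$. For small $c_1$, the total variation distance between $N_+$ and $N_-$ is at most $1/2$. The joint laws of the summands under the two priors differ by the signed measure $2\{(N_+-N_-)/2\}^{\otimes K}$. Their distance is thus at most $2^{-K}\le1/n$. Summing over the $h^{-2}=o(n)$ cells shows that the two mixtures have total variation distance $o(1)$.

Consequently, every estimator of $\operatorname{Var}_P(w^B)$ errs by at least $c\delta/2$ with probability at least $1/2-o(1)$ under one of the priors. The standard deviations $\|q^B\|_\circ$ are bounded, so they too are separated by a multiple of $\delta$. Since $P$ is known, an estimator of $q^B$ or $w^B$ yields an estimator of the standard deviation with at most a constant times its error. This proves all three lower bounds. ∎
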